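\documentclass[12pt]{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\begin{document}

\begin{center}
{\bf A SHORT PROOF OF AIRAPETYAN'S THEOREM\\ ON PRINCIPAL MINORS OF THE BEZOUT MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $P(x)=p_n(x-x_1)\cdots(x-x_n)$ with $p_n\ne0$, and let $\deg Q\le n$.
Airapetyan proved that the lower right principal minor of order $r$ of the
Bezout matrix $B(P,Q)$ is $p_n^r$ times the same minor of the matrix $\Delta(Q)$
of divided differences of $Q$ at $x_1,\dots,x_n$. We give a short proof, valid
for repeated nodes in any order and over any field containing the nodes and the
coefficients. Removing the linear factors of $P$ one at a time shows that
$B(P,Q)=p_nU\Delta(Q)V^T$, where $U$ and $V$ are unit upper triangular. The
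relation between the minors follows at once.
\end{abstract}

\section{Introduction.}

This note concerns a theorem of Airapetyan \cite{air}, announced in \cite{air0},
which links the Bezout matrix of two polynomials with the table of divided
differences of one of them at the roots of the other. When the latter polynomial
is monic, the two matrices have the same lower right principal minors. The proof
in \cite{air} passes to a Sylvester determinant, multiplies it by a Vandermonde
determinant, performs a long elimination in two separate cases, and reaches
common and multiple roots by two limiting arguments.

As noted in \cite{air}, another proof can be drawn from the work of Diaz-Toca and
Gonzalez-Vega \cite{dg}, who express subresultants through matrices other than
Sylvester's and obtain a formula in the roots by using the Newton basis. (We rely
here on \cite{air} and on the abstract of \cite{dg}.) The shortest route we know
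through published results combines Barnett's factorization of the Bezout matrix
\cite{bar,hf} with Opitz's formula for a polynomial of a bidiagonal matrix
\cite{op}, \cite[Proposition 25]{db}; it is described in Remark \ref{route}.

The proof given here needs none of these tools. It is an induction on the degree,
whose step is the one-line identity (\ref{step}) together with Newton's
interpolation formula. It involves no subresultants, companion matrices, sign
counts or limits. The only determinant to be evaluated is that of a unit
triangular matrix.

The ingredients are classical. Identity (\ref{step}) is the simplest case of the
product rule for Bezoutiants (see \cite{kn,hf} for the general theory), and unit
triangular changes of basis are a standard device for Bezout minors, used for
example in \cite{yy1}. The Bezout matrix in a Newton basis is studied in
\cite{yy2}, with the same basis for both variables. We take the roots of $P$ in
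opposite orders for the two variables, and this makes the matrix triangular.

\section{Main Results.}

Let $x_1,\dots,x_n$ be elements of a field, for instance real numbers, not
necessarily distinct. Let
\[
P(x)=p_n(x-x_1)\cdots(x-x_n),\quad p_n\ne0,\qquad Q(x)=\sum_{j=0}^nq_jx^j
\]
be polynomials over this field; $q_n$ may vanish. The Bezoutiant $K_{P,Q}$ and
the Bezout matrix $B(P,Q)=\|b_{ij}\|_{i,j=1}^n$ are defined by
\begin{equation}\label{bez}
K_{P,Q}(x,y)=\frac{P(x)Q(y)-P(y)Q(x)}{x-y}=\sum_{i,j=1}^nb_{ij}x^{i-1}y^{j-1}.
\end{equation}

We use the usual description of a divided difference as the top coefficient of a
Hermite interpolation polynomial.

\begin{definition}\label{dd} {\rm(see \cite{db})}
For a polynomial $g$, the divided difference $g[z_1,\dots,z_r]$ is the
coefficient of $x^{r-1}$ in the remainder of $g$ on division by
$(x-z_1)\cdots(x-z_r)$.
\end{definition}

This is the same quantity as the one defined recursively in \cite{air}; for
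completeness the check is included at the end of Section 3. It is linear in $g$,
and it vanishes if $(x-z_1)\cdots(x-z_r)$ divides $g$. The definition also gives
Newton's formula
\begin{equation}\label{newton}
g(y)=\sum_{s=1}^ng[x_1,\dots,x_s]\prod_{l=1}^{s-1}(y-x_l),\qquad \deg g<n.
\end{equation}
Indeed, when $g$ is expanded in these $n$ products, the first $s$ terms form its
remainder on division by $(y-x_1)\cdots(y-x_s)$.

The matrix of divided differences $\Delta(Q)=\|\Delta_{ij}\|_{i,j=1}^n$ has the
entries
\begin{equation}\label{delta}
\Delta_{ij}=\begin{cases}Q[x_{n-i+1},\dots,x_j],& i+j\ge n+1,\\
0,& i+j<n+1.\end{cases}
\end{equation}
The result to be proved is the following.

\begin{theorem}[Airapetyan {\cite[Theorem 2]{air}}]\label{main}
For $P$ and $Q$ as above,
\begin{equation}\label{minors}
|b_{ij}|_{i,j=k+1}^n=p_n^{n-k}\,|\Delta_{ij}|_{i,j=k+1}^n,\qquad k=0,1,\dots,n-1.
\end{equation}
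\end{theorem}

It comes from an identity between the matrices themselves.

\begin{theorem}\label{exp}
For $P$ and $Q$ as above,
\begin{equation}\label{expansion}
K_{P,Q}(x,y)=p_n\sum_{1\le r\le s\le n}Q[x_r,\dots,x_s]
\prod_{l=r+1}^n(x-x_l)\prod_{l=1}^{s-1}(y-x_l).
\end{equation}
\end{theorem}

In other words, $p_n\Delta(Q)$ is the matrix of the Bezoutiant in the two bases
\begin{equation}\label{bases}
u_i(x)=\prod_{l=n-i+2}^n(x-x_l),\qquad v_j(y)=\prod_{l=1}^{j-1}(y-x_l),
\qquad i,j=1,\dots,n.
\end{equation}
If $U$ and $V$ have as columns the coefficient vectors of $u_1,\dots,u_n$ and of
$v_1,\dots,v_n$, listed by increasing powers, this reads
\begin{equation}\label{fact}
B(P,Q)=p_n\,U\,\Delta(Q)\,V^T.
\end{equation}

\begin{remark}\label{route}
The case $Q=1$ of (\ref{expansion}) is an identity of Frobenius; see
\cite[formula (49)]{db}. The general case can also be assembled from known
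results. One starts from Barnett's formula $B(P,Q)=B(P,1)Q(C)$, where $C$ is a
companion matrix of $P$, conjugates $C$ to a bidiagonal matrix $J$, evaluates
$Q(J)$ by Opitz's formula, and then transforms the Hankel factor $B(P,1)$. The
induction in Section 3 replaces all four steps.
\end{remark}

\begin{example}
For $P(x)=(x-2)(x-4)(x-6)$ and $Q(x)=(x-1)(x-3)(x-5)$, the pair in
\cite[Example 2]{air}, formula (\ref{fact}) is
\[
\begin{pmatrix}444&-252&33\\-252&153&-21\\33&-21&3\end{pmatrix}=
\begin{pmatrix}1&-6&24\\0&1&-10\\0&0&1\end{pmatrix}
\begin{pmatrix}0&0&15\\0&-3&9\\3&-3&3\end{pmatrix}
\begin{pmatrix}1&0&0\\-2&1&0\\8&-6&1\end{pmatrix}.
\]
\end{example}

\begin{example}
Equal nodes need not be adjacent. For the nodes $0,1,0$, with $P(x)=x^3-x^2$ and
$Q(x)=x^2+x+1$, one gets
\[
\begin{pmatrix}0&-1&1\\-1&0&1\\1&1&1\end{pmatrix}=
\begin{pmatrix}1&0&0\\0&1&-1\\0&0&1\end{pmatrix}
\begin{pmatrix}0&0&1\\0&3&2\\1&2&1\end{pmatrix}
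\begin{pmatrix}1&0&0\\0&1&0\\0&-1&1\end{pmatrix}.
\]
In both $B(P,Q)$ and $\Delta(Q)$ the lower right minors are $1,-1,-3$.
\end{example}

We also recover the application to interpolation given in \cite{air}. Let the
nodes be real, and let $g$ be a real function with enough derivatives at repeated
nodes to have a Newton--Hermite interpolation polynomial $H$, $\deg H<n$. As
usual, the divided differences of $g$ at these nodes are those of $H$, so
$\Delta(g)=\Delta(H)$.

\begin{theorem}[{\cite[Theorem 3]{air}}]\label{roots}
In this real setting, let $D_r$ be the lower right principal minor of order $r$ of
$\Delta(g)$. Suppose that $D_r>0$ for all $r=1,\dots,n$, or that $(-1)^rD_r>0$ for
all $r=1,\dots,n$. Then the nodes are distinct, $H$ has degree $n-1$, and $H$ has
one simple root strictly between each two neighbouring nodes.
\end{theorem}

\begin{remark}
The alternating signs must start with a minus. For $g(x)=x$ and the nodes $1,2$
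one has $D_1=1$ and $D_2=-2$, while the root of $H$ is $0$.
\end{remark}

\section{Proofs.}

{\bf Proof of Theorem \ref{exp}.} We use induction on $n$. For $n=0$ both
polynomials are constant and both sides of (\ref{expansion}) vanish.

Let $n\ge1$. Subtracting a constant multiple of $P$ from $Q$ changes neither side,
since $K_{P,P}=0$ and $P[x_r,\dots,x_s]=0$. So we may assume that $\deg Q<n$.
Write $P(x)=(x-x_1)P_1(x)$. Substituting $x-x_1=(x-y)+(y-x_1)$ in (\ref{bez}) gives
\begin{equation}\label{step}
K_{P,Q}(x,y)=P_1(x)Q(y)+(y-x_1)K_{P_1,Q}(x,y).
\end{equation}
By Newton's formula (\ref{newton}) for $Q(y)$, the first summand is the sum of the
terms of (\ref{expansion}) with $r=1$. By the induction hypothesis for $P_1$, $Q$
and the nodes $x_2,\dots,x_n$, the second summand is the sum of the terms with
$r\ge2$. This proves (\ref{expansion}).

\medskip\noindent
{\bf Proof of Theorem \ref{main}.} With $r=n-i+1$ and $s=j$, formula
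(\ref{expansion}) becomes
$K_{P,Q}=p_n\sum_{i,j}u_i(x)\Delta_{ij}v_j(y)$, and comparing coefficients gives
(\ref{fact}). Since $u_i$ and $v_i$ are monic of degree $i-1$, the matrices $U$
and $V$ are unit upper triangular. Let a subscript $k$ denote the block with row
and column indices $k+1,\dots,n$. The last $n-k$ rows of $U$ and $V$ vanish in the
first $k$ columns, so (\ref{fact}) restricts to
\[
B_k=p_n\,U_k\,\Delta_k\,V_k^T.
\]
As $\det U_k=\det V_k=1$, taking determinants gives (\ref{minors}).

\medskip\noindent
{\bf Proof of Theorem \ref{roots}.} This is the classical definiteness argument.
Take $p_n=1$ and $Q=H$. By Theorem \ref{main}, the real symmetric matrix $B(P,H)$
has the lower right minors $D_1,\dots,D_n$, so it is positive or negative definite
by Sylvester's criterion. The value of its quadratic form at
$(1,x_i,\dots,x_i^{n-1})$ is $K_{P,H}(x_i,x_i)=P'(x_i)H(x_i)$. These $n$ numbers
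are therefore nonzero and of one sign. Hence the roots of $P$ are simple, and $P'$
alternates in sign along the nodes taken in increasing order. So does $H$. Thus
the nonzero polynomial $H$ has a root in each of the $n-1$ gaps, and since
$\deg H<n$, these are all its roots and they are simple.

\medskip\noindent
{\bf Agreement of Definition \ref{dd} with the recursive definition.} Clearly
$g[z]=g(z)$, and the order of the nodes is irrelevant in Definition \ref{dd}. For
$r\ge2$, let $h$ be the quotient of $g$ on division by
$(x-z_2)\cdots(x-z_{r-1})$, an empty product if $r=2$. Dividing $h$ further by
$x-z$, or by $(x-z_1)(x-z_r)$, shows that
\[
g[z,z_2,\dots,z_{r-1}]=h(z),\qquad g[z_1,\dots,z_r]=h[z_1,z_r].
\]
Here $h[z_1,z_r]$ is the slope of the remainder of $h$ on division by
$(x-z_1)(x-z_r)$. It equals $(h(z_r)-h(z_1))/(z_r-z_1)$ if $z_1\ne z_r$, and
$h'(z_1)$ if $z_1=z_r$. Therefore
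\[
g[z_1,\dots,z_r]=\begin{cases}
\dfrac{g[z_2,\dots,z_r]-g[z_1,\dots,z_{r-1}]}{z_r-z_1},&z_1\ne z_r,\\[3mm]
\dfrac{d}{dz}\,g[z,z_2,\dots,z_{r-1}]\Big|_{z=z_1},&z_1=z_r,
\end{cases}
\]
which is the recursion in \cite[Definition 1]{air}.

\end{document}
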